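\documentclass[a4paper,fleqn]{article}

\usepackage{amsthm,amssymb,amsmath,amsfonts}
\usepackage{enumitem}

\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\newtheorem{assums}[assum]{Assumptions}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Optimal synthesis beyond the plane for a class of $L^\infty$ optimal control problems with $L^1$ constraint on the input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We minimize the peak of the consumer population, over infinite horizon and under an $L^1$ budget $K$, for resource-consumer dynamics of any dimension. One control scales all the interactions, and the consumers share one removal rate, normalized to $1$. The main example is the multi-group SIR model. For every irreducible contact matrix with reproduction number above one, we prove that the ``null-singular-null'' strategy, known from planar problems, is the unique optimal control when $K$ is large enough and the initial number of infectives is at most a small multiple of $1/K$. Both thresholds depend on the network. For dynamics with one resource that satisfy a monotonicity condition, the strategy is optimal for all budgets and initial conditions. This covers proportionate mixing and configuration networks. For general networks some restriction is necessary: the supremum of the ratio between the peak of this strategy and the optimal peak is exactly $e^K$.

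\medskip

\noindent\textbf{Key-words.} Optimal control, maximum cost, infinite horizon, singular arc, monotone systems, multi-group epidemic models.
\end{abstract}

\section{Introduction}

Few optimal control problems with maximum cost have been solved exactly. One of them is the minimization of the epidemic peak in the SIR model, when the reduction of transmission is subject to an $L^1$ budget. Molina and Rapaport \cite{MR22} proved that one should let the epidemic grow to a well-chosen level, hold it there, and release the control when it is no longer needed. In \cite{MR23} they extended the optimality of this ``null-singular-null'' (NSN) strategy to a class of planar dynamics. The same strategy, also called ``filling the box'', minimizes the budget under a bound on the prevalence. This was shown for the SIR model by Miclo, Spiro and Weibull \cite{MSW} (see \cite{AFG} for bounded controls), and for planar models with behavioral feedback by Alutto et al.\ \cite{ACCFP}, who also gave a planar example where it fails. The two formulations are dual to each other \cite{GR}. The optimality proofs that we know of all concern one homogeneous population, whose state lies in the plane. In particular, \cite{MR22,MR23} write $u\,dt$ as a 1-form and apply Green's Theorem, which is not possible in higher dimension. However, the models used in practice distinguish age classes, regions or numbers of contacts (see \cite{RKB} for a study of the peak on networks under interventions of a prescribed shape). In such models a control changes the composition of the infected population, and the order in which the groups are depleted. An early intervention could then pay off later. The aim of the present work is to determine whether the NSN strategy remains optimal in this setting.

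\medskip

To be specific, we consider $d$ resources $x\in\Rset^d$ and $n$ consumers $y\in\Rset_+^n$, with dynamics
\begin{equation}\label{sys}
\left\{\begin{array}{lll}
\dot x & = & -(1-u)\,\phi(x,y)\\
\dot y & = & (1-u)\,F(x,y)-y
\end{array}\right. \qquad u\in[0,1].
\end{equation}
All the consumers have the same removal rate, which fixes the unit of time. For $d=n=1$, this is the structure of the three biological examples of \cite{MR23}. Given an initial condition $(x_0,y_0)$, weights $w\in\Rset_+^n$ with $w\cdot y_0>0$ and a budget $K\geq0$, the problem is to find
\begin{equation}\label{P}
V(K):=\inf_{\|u\|_1\leq K}P(u),\qquad P(u):=\sup_{t\geq0}\,w\cdot y(t),\qquad \|u\|_1:=\int_0^{+\infty}u(t)\,dt .
\end{equation}
A control is a measurable function with values in $[0,1]$, and it is \emph{admissible} when $\|u\|_1\leq K$. We denote by $N(K)\geq V(K)$ the lowest peak that an admissible NSN strategy achieves. Our results are as follows.
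\begin{enumerate}
\item With one resource, and under a monotonicity condition on $(F-y)/\phi$, one has $N(K)=V(K)$ for every budget and initial condition, whatever the number of waves (Proposition \ref{propone}). This applies to SIR models with proportionate mixing and on configuration networks.
\item With any number of resources, suppose that the interactions are linear in $y$, irreducible and increasing in $x$, that the weights are positive, and that $x_0$ is supercritical (the precise conditions are Assumptions \ref{ass1} and \ref{ass3}). Then the NSN strategy is the unique optimal control whenever $K$ is large and $K|y_0|$ is small. Moreover $V(K)=\Gamma/K+O(K^{-2})$, where $\Gamma$ is given by an ordinary differential equation (Proposition \ref{mainprop} and Corollary \ref{maincoro}). This is our main result. It applies to every connected multi-group SIR model with reproduction number above one. The optimality is exact, and holds against all measurable controls.
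\item In multi-group SIR models one always has $N(K)\leq e^KV(K)$, and for each $K$ this constant is the best possible, even for arbitrarily small $y_0$ (Proposition \ref{propworst}). Thus the threshold on $K$ in the main result has to depend on the network.
\end{enumerate}

Section \ref{secass} introduces a change of time under which the spent budget becomes a monotone input. Section \ref{secNSN} describes the NSN strategy as a reflection of this input. Sections \ref{secone} and \ref{secmain} prove the two optimality results, by comparison arguments that take the place of Green's Theorem. Section \ref{secmulti} is devoted to multi-group dynamics, with examples and the worst-case ratio.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Assumptions and preliminaries}
\label{secass}

Inequalities between vectors or matrices are componentwise, $|\cdot|$ is the $\ell^1$ norm and $\one=(1,\dots,1)^\top$. The state domain is ${\cal D}={\cal X}\times{\cal Y}$, where ${\cal X}$ is a product of open intervals and ${\cal Y}$ is either $(0,+\infty)^n$ or $\Rset^n$. The next assumption is in force throughout.

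\begin{assum}\label{ass1}
The maps $\phi$ and $F$ are locally Lipschitz on ${\cal D}$. For the initial conditions under consideration and any control, the solution of \eqref{sys} exists for all $t\geq0$ and remains in ${\cal D}$ with $y\geq0$, and $y$ and $F(x,y)$ are bounded along it.
\end{assum}

To a control with $\|u\|_1<+\infty$, we associate the \emph{activity time} $\tau$ and the variable $z$, defined by
\[
\tau(t):=\int_0^t(1-u(s))\,ds,\qquad z(t):=e^{t-\tau(t)}y(t).
\]
The second formula is a transformation of Goh's type \cite{Goh}. The function $\tau(\cdot)$ is non decreasing and onto $[0,+\infty)$. Let $t(\tau)$ be the last time at which it takes the value $\tau$, and put
\[
\theta(\tau):=e^{\tau-t(\tau)}=\exp\Big(-\int_0^{t(\tau)}u(s)\,ds\Big).
\]
The function $\theta$ is non increasing, takes values in $(0,1]$ and tends to $e^{-\|u\|_1}$. It determines $t(\cdot)$, and therefore $u$. For $\bar y>0$ and a continuous path $z(\cdot)$, define also
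\[
\Theta_{\bar y}[z](\tau):=\frac{\bar y}{\max\big(\bar y,\ \max_{s\leq\tau}w\cdot z(s)\big)} .
\]
This functional is causal, non increasing in $z$, and Lipschitz for the uniform norm.

\begin{lem}\label{lemtime}
The variables $x$ and $z$ are locally Lipschitz functions of $\tau$, which satisfy
\begin{equation}\label{systau}
x'=-\phi(x,\theta z),\qquad z'=\frac1\theta F(x,\theta z)-z,\qquad x(0)=x_0,\quad z(0)=y_0,
\end{equation}
and $y(t(\tau))=\theta(\tau)z(\tau)$. If $P(u)\leq\bar y$, then $\theta\leq\Theta_{\bar y}[z]$.
\end{lem}

\begin{proof}
From \eqref{sys} one has $\dot x=-\dot\tau\,\phi(x,y)$ and $\dot z=\dot\tau\,(e^{t-\tau}F(x,y)-z)$. Hence $x$ and $z$ are constant on each interval where $\tau$ is, and a substitution in the integral form of these equations gives \eqref{systau}. If $P(u)\leq\bar y$ and $s\leq\tau$, then $\theta(\tau)\,w\cdot z(s)\leq\theta(s)\,w\cdot z(s)\leq\bar y$. Together with $\theta\leq1$, this is the last claim.
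\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The NSN strategy}
\label{secNSN}

The NSN strategy is the equality case of Lemma \ref{lemtime}.

\begin{definition}
For $\bar y\geq w\cdot y_0$, the NSN trajectory of level $\bar y$ is the solution $(x^\star,z^\star,\theta^\star)$ of \eqref{systau} with $\theta^\star=\Theta_{\bar y}[z^\star]$. We denote by $u_{\bar y}$ the corresponding control, and put
\[
{\cal L}(\bar y):=\|u_{\bar y}\|_1=\sup_{\tau\geq0}\big(-\log\theta^\star(\tau)\big)\in[0,+\infty].
\]
\end{definition}

In logarithmic scale, this is Skorokhod's reflection formula \cite{Sko}. Let us check that the definition makes sense. Since $\Theta_{\bar y}$ is causal and Lipschitz, Picard's method gives a unique maximal solution, which depends continuously on $\bar y$ on compact intervals. The function $k=-\log\theta^\star$ is locally Lipschitz and non decreasing, with $k(0)=0$. With $t=\tau+k(\tau)$, the pair $(x^\star,\theta^\star z^\star)$ solves \eqref{sys} for $u=k'/(1+k')$. Almost everywhere, $k'=0$ on the set $\{w\cdot y<\bar y\}$ and $k'=w\cdot F/\bar y-1$ on the set $\{w\cdot y=\bar y\}$. By Assumption \ref{ass1}, $k'$ is bounded and the solution is global. The control $u_{\bar y}$ is thus generated by the feedback
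\begin{equation}\label{feedback}
\psi_{\bar y}(x,y)=\begin{cases}
1-\dfrac{\bar y}{w\cdot F(x,y)}, & \mbox{if } w\cdot y=\bar y \mbox{ and } w\cdot F(x,y)>\bar y,\\
0, & \mbox{otherwise.}
\end{cases}
\end{equation}
In the plane, this is the feedback of \cite{MR23}. When there are several waves it may produce several singular arcs, and we keep the name NSN in that case.

The function ${\cal L}$ is lower semi-continuous, as a supremum of continuous functions, and it vanishes at the uncontrolled peak $V(0)$. We can therefore define
\[
N(K):=\min\{\bar y\geq w\cdot y_0\;;\;{\cal L}(\bar y)\leq K\}.
\]
For $\bar y\leq V(0)$ one has $P(u_{\bar y})=\bar y$, because $u_{\bar y}$ is null as long as the level $\bar y$ has not been reached. Hence
\begin{equation}\label{VN}
V(K)\leq N(K)=P(u_{N(K)})\leq V(0).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An optimal synthesis for one resource}
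\label{secone}

\begin{assums}\label{ass2}
One has $d=1$, ${\cal Y}=(0,+\infty)^n$ and $\phi>0$ on ${\cal D}$. The map $G(x,y):=(F(x,y)-y)/\phi(x,y)$ has the following properties.
\begin{enumerate}[label=\roman*.]
\item $G$ is non decreasing w.r.t.\ $x$.
\item $G_i$ is non decreasing w.r.t.\ $y_j$ for $j\neq i$.
\item $\lambda\mapsto G(x,\lambda y)$ is non increasing on $(0,+\infty)$.
\end{enumerate}
\end{assums}

The vector $G$ is the net growth of the consumers per unit of resource consumed. For $n=1$ and $F=\phi=\mu(x,y)y$, the assumptions say that the growth rate $\mu$ is non decreasing in $x$ and non increasing in $y$. This holds for the SIR, Monod and Contois models of \cite{MR23}, and is a monotonicity condition of the kind used in \cite{ACCFP}.

\begin{prop}\label{propone}
Under Assumptions \ref{ass1} and \ref{ass2}, any control with $P(u)\leq\bar y$ satisfies $\|u\|_1\geq{\cal L}(\bar y)$. Consequently, for every $K\geq0$ one has $V(K)=N(K)$, and the feedback $\psi_{N(K)}$ is optimal.
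\end{prop}

\begin{proof}
We may assume $\|u\|_1<+\infty$. We parameterize the trajectory of $u$ by the clock
\[
s(\tau):=\int_0^\tau\frac{\phi(x,\theta z)}{\theta}\,d\tau',
\]
which is a locally bi-Lipschitz map onto an interval $[0,s_\infty)$. We do the same for the NSN trajectory with its own clock, whose range is $[0,s^\star_\infty)$. As functions of $s$, both trajectories satisfy
\[
\frac{dx}{ds}=-\theta,\qquad \frac{dz}{ds}=G(x,\theta z).
\]
A running maximum does not depend on the parameterization, so that we still have $\theta\leq\Theta_{\bar y}[z]$ and $\theta^\star=\Theta_{\bar y}[z^\star]$.

Fix $s_1<\min(s_\infty,s_\infty^\star)$. For $s\leq s_1$, let $M(s)$ be the largest value taken on $[0,s]$ by the functions $(x^\star-x)_+$ and $(z_i^\star-z_i)_+$, $1\leq i\leq n$. Below, $C$ denotes constants that may depend on $s_1$ and on the two trajectories. From $z\geq z^\star-M\one$ and the properties of $\Theta_{\bar y}$, we get
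\begin{equation}\label{thetaM}
\theta\leq\theta^\star+CM,\qquad\mbox{and thus}\qquad \frac{d}{ds}(x^\star-x)\leq CM .
\end{equation}
Put $\hat x=\min(x,x^\star)$, $\hat z=\min(z,z^\star)$ and $\hat\theta=\max(\theta,\theta^\star)$. These are within $CM$ of $x^\star$, $z^\star$ and $\theta^\star$, and $(\hat x,\hat\theta\hat z)$ stays in a compact subset of ${\cal D}$. Where $z_i<z_i^\star$, one has $\hat z_i=z_i$. Assumptions \ref{ass2}.i, iii and ii then give, in this order,
\[
G_i(x,\theta z)\geq G_i(\hat x,\theta z)\geq G_i(\hat x,\hat\theta z)\geq G_i(\hat x,\hat\theta\hat z)\geq G_i(x^\star,\theta^\star z^\star)-CM .
\]
Therefore $\frac{d}{ds}(z_i^\star-z_i)_+\leq CM$ almost everywhere. We obtain $M(s)\leq C\int_0^sM$, and $M=0$ by Gronwall's Lemma. With \eqref{thetaM}, this shows that
\[
x\geq x^\star,\qquad z\geq z^\star,\qquad\theta\leq\theta^\star\qquad\mbox{on }[0,\min(s_\infty,s_\infty^\star)).
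\]

Suppose that $s_\infty<s_\infty^\star$. Then $x$ stays in $[x^\star(s_\infty),x_0]$, and $\theta z\geq e^{-\|u\|_1}z^\star$ stays in a compact subset of ${\cal Y}$ by Assumption \ref{ass1}. The function $\phi(x,\theta z)$ is thus bounded from below by a positive number. This gives $s_\infty=+\infty$, a contradiction. Hence $\theta\leq\theta^\star$ on the whole of $[0,s_\infty^\star)$, and
\[
e^{-\|u\|_1}=\inf\theta\leq\inf\theta^\star=e^{-{\cal L}(\bar y)} .
\]
Finally, for an admissible $u$ we take $\bar y=P(u)$. We find ${\cal L}(P(u))\leq K$, so that $P(u)\geq N(K)$, and we conclude with \eqref{VN}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An optimal synthesis for several resources}
\label{secmain}

With several resources, the curve described by $x$ depends on the control, and the previous argument no longer applies. We consider the following class of dynamics.

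\begin{assums}\label{ass3}
One has ${\cal X}=(0,+\infty)^d$, ${\cal Y}=\Rset^n$, $w=\one$, $\phi(x,y)=Q(x)y$ and $F(x,y)=A(x)y$, where the matrices $Q$ and $A$ are $C^2$ functions on ${\cal X}$.
\begin{enumerate}[label=\roman*.]
\item At each $x$, the matrix $A(x)$ is irreducible with non negative off-diagonal entries, and each matrix $\partial_{x_j}A(x)$ is non negative and non zero.
\item At each $x$, the matrix $Q(x)$ is non negative and has no zero row.
\item The Perron eigenvalue $\rho(x)$ of $A(x)$ satisfies $\rho(x_0)>1$.
\item There is a compact box ${\cal B}\subset{\cal X}$ that contains $x(t)$ for all $t\geq0$, all controls and all $y_0\geq0$ with $|y_0|\leq1$.
\end{enumerate}
\end{assums}

Any positive weights can be brought to $w=\one$ by rescaling the $y_i$. Let $\Sigma=\{p\geq0\;;\;|p|=1\}$, and let $\pi(x)\in\Sigma$ be the Perron eigenvector of $A(x)$. By the Perron--Frobenius Theorem, $\rho$ and $\pi$ are $C^2$, $\pi$ is positive, and $\partial_{x_j}\rho>0$ for all $j$. We define
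\begin{equation}\label{Gamma}
\frac{d\chi}{d\zeta}=-Q(\chi)\pi(\chi),\quad\chi(0)=x_0,\qquad\Gamma:=\int_0^{\zeta_h}\big(\rho(\chi(\zeta))-1\big)\,d\zeta>0,
\end{equation}
where $\zeta_h$ is the point at which the decreasing function $\rho\circ\chi$ equals $1$. Its existence is part of Lemma \ref{lemshape} below. Our main result is the following.

\begin{prop}\label{mainprop}
Under Assumptions \ref{ass1} and \ref{ass3}, there are positive numbers $\varepsilon$ and $C$, depending only on $A$, $Q$, $x_0$ and ${\cal B}$, such that the following holds whenever
\begin{equation}\label{regime}
y_0\geq0,\qquad 0<|y_0|\leq\varepsilon\bar y,\qquad \bar y\leq\varepsilon .
\end{equation}
The control $u_{\bar y}$ consists of one null arc, one singular arc and a final null arc, and $|{\cal L}(\bar y)-\Gamma/\bar y|\leq C$. Any other control with $P(u)\leq\bar y$ satisfies $\|u\|_1>{\cal L}(\bar y)$.
\end{prop}

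\begin{coro}\label{maincoro}
Under Assumptions \ref{ass1} and \ref{ass3}, there are positive numbers $K_0$, $c_0$ and $C_0$, depending only on $A$, $Q$, $x_0$ and ${\cal B}$, with the following property. If $K\geq K_0$, $y_0\geq0$ and $0<|y_0|\leq c_0/K$, then $u_{N(K)}$ is the unique optimal control of problem \eqref{P}, and $|V(K)-\Gamma/K|\leq C_0/K^2$.
\end{coro}

The idea of the proof is that a competitor can only deflect the curve described by $x$ by falling behind the NSN trajectory. Along the singular arc, a delay $D$ leaves an excess of order $\bar yD$ of every resource, while the deflection is much smaller than $\bar yD$. The competitor thus has more of every resource at the same activity time, so that its variable $z$ grows faster and it has to spend more. To get exact optimality, all the errors are bounded in proportion to the delay, however small or large the delay is.

\medskip

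In the rest of this section we assume \eqref{regime}, with $\varepsilon$ as small as needed. The letters $c$ and $C$, and the constants in $O(\cdot)$, are positive and depend only on $A$, $Q$, $x_0$ and ${\cal B}$. The letter $\eta$ denotes positive numbers that depend in addition on $\varepsilon$, and tend to $0$ with it. All of them may change from one occurrence to the next, and none depends on the control. We enlarge ${\cal B}$ so that the trajectories stay at a fixed positive distance from its boundary.

For $p\in\Sigma$, let $r(x,p)=\one\cdot A(x)p$ and $v(x,p)=A(x)p-r(x,p)p$. Note that $r(x,\pi(x))=\rho(x)$ and $v(x,\pi(x))=0$. In terms of the size $m=\theta|z|$ and the composition $p=z/|z|$ of the consumer population, \eqref{systau} gives
\begin{equation}\label{syslin}
x'=-m\,Q(x)p,\qquad z'=(A(x)-I)z,\qquad p'=v(x,p),\qquad |z|'=(r(x,p)-1)|z| .
\end{equation}
Let $\Phi(\tau,s)$ be the transition matrix of the equation for $z$. A star refers to the NSN trajectory of level $\bar y$, and $r^\star=r(x^\star,p^\star)$.

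\begin{lem}\label{lemmix}
Along any trajectory with $m\leq\bar y$, one has the following for $0\leq s\leq\tau$.
\begin{enumerate}
\item For $q\in\Sigma$, $|\Phi(\tau,s)q|\geq c\|\Phi(\tau,s)\|$. Moreover $p(\tau)\geq c\one$ and $Q(x(\tau))p(\tau)\geq c\one$ for $\tau\geq1$.
\item If $\tilde p$ is a Lipschitz path in $\Sigma$ with $\tilde p'=v(x,\tilde p)+f$, then
\[
|\tilde p(\tau)-p(\tau)|\leq Ce^{-c(\tau-s)}|\tilde p(s)-p(s)|+C\int_s^\tau e^{-c(\tau-\sigma)}|f(\sigma)|\,d\sigma .
\]
\item $|p(\tau)-\pi(x(\tau))|\leq C(e^{-c\tau}+\bar y)$.
\end{enumerate}
\end{lem}

\begin{proof}
1. The matrix $A(x)$ lies between the values of $A$ at the lowest and highest corners of ${\cal B}$, which are irreducible. Hence all the entries of $\Phi(s+1,s)$ belong to $[c,C]$. Also $c\leq|\Phi(\tau,s)q|\leq C$ for $\tau\leq s+1$. The claims follow, using Assumption \ref{ass3}.ii for the last one.

2. The flow of $v$ is $\Psi_{\tau,s}(q)=\Phi(\tau,s)q/|\Phi(\tau,s)q|$. By Birkhoff's Theorem \cite{Bir}, a matrix with entries in $[c,C]$ maps $\Sigma$ to a set of bounded diameter for Hilbert's projective metric, and contracts this metric by a factor less than one. Both bounds depend only on $C/c$. Therefore $\Psi_{\tau,s}(\Sigma)$ has diameter at most $Ce^{-c(\tau-s)}$. With $(e_j)$ the canonical basis, one has
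\[
D\Psi_{\tau,s}(q)\,e_j=\frac{|\Phi(\tau,s)e_j|}{|\Phi(\tau,s)q|}\big(\Psi_{\tau,s}(e_j)-\Psi_{\tau,s}(q)\big),
\]
so that $\|D\Psi_{\tau,s}\|\leq Ce^{-c(\tau-s)}$ on $\Sigma$, by point 1. It remains to integrate over $[s,\tau]$ the identity $\frac{d}{d\sigma}\Psi_{\tau,\sigma}(\tilde p(\sigma))=D\Psi_{\tau,\sigma}(\tilde p(\sigma))f(\sigma)$.

3. Apply point 2 to $\tilde p=\pi(x)$, for which $|f|\leq C|x'|\leq C\bar y$.
\end{proof}

We now describe the NSN trajectory. Let $a$ be the first activity time at which $m^\star=\bar y$, and $b$ the first one after $a$ at which $r^\star=1$.

\begin{lem}\label{lemshape}
One has $c\log(1/\varepsilon)\leq a\leq C\log(\bar y/|y_0|)$ and $c/\bar y\leq b-a\leq C/\bar y$, and
\begin{equation}\label{growth}
m^\star(s)\leq Ce^{-c(\tau-s)}m^\star(\tau),\qquad 0\leq s\leq\tau\leq a .
\end{equation}
The control is null on $[0,a)$, singular with $m^\star=\bar y$ on $[a,b]$, and null after $b$. The number $\zeta_h$ exists, and
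\[
{\cal L}(\bar y)=\log\frac{|z^\star(b)|}{\bar y}=\frac{\Gamma}{\bar y}+O(1).
\]
\end{lem}

\begin{proof}
\emph{The first two arcs.} Fix a neighborhood of $x_0$ on which $\rho\geq(1+\rho(x_0))/2$. As long as $\tau\leq a$ and $x^\star$ stays in it, Lemma \ref{lemmix}.3 gives $(\log m^\star)'=r^\star-1\geq c-Ce^{-c\tau}$. This implies \eqref{growth}, and then $|x^\star(\tau)-x_0|\leq C\int_0^\tau m^\star\leq C\bar y$. So $x^\star$ does not leave the neighborhood before time $a$. The bounds on $a$ follow from \eqref{growth} and $|r^\star|\leq C$. In particular, by Lemma \ref{lemmix}.3, every trajectory with $m\leq\bar y$ satisfies
\begin{equation}\label{relaxed}
|p-\pi(x)|+|v(x,p)|\leq\eta\qquad\mbox{for }\tau\geq a .
\end{equation}
Thus $r^\star(a)>1$. The function $|z^\star|$ increases on $[a,b]$, so that $m^\star=\bar y$ there, and
\begin{equation}\label{speed}
-C\bar y\one\leq (x^\star)'\leq-c\bar y\one\qquad\mbox{on }[a,b].
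\end{equation}
Since $x^\star$ stays in ${\cal B}$, we get $b-a\leq C/\bar y$. Since $\rho(x^\star(a))\geq1+c$ and $\rho(x^\star(b))\leq1+\eta$, we get $b-a\geq c/\bar y$.

\smallskip

\emph{The last arc.} We have to show that $r^\star\leq1$ after $b$. For $\tau\geq(a+b)/2$, Lemma \ref{lemmix}.3 gives
\[
|p^\star-\pi(x^\star)|\leq C\bar y,\qquad |r^\star-\rho(x^\star)|\leq C_1\bar y,
\]
where $C_1$ is a fixed constant. On an interval $[b,b+\ell]$ of fixed length, we have then $r^\star-1=O(\bar y)$. As $(\log m^\star)'$ is almost everywhere $0$ or $r^\star-1$, we also have $m^\star=\bar y+O(\bar y^2)$ there. (These two bounds depend on $\ell$.) For small $\varepsilon$, it follows that $\rho(x^\star)'\leq-c_1\bar y$ on $[b,b+\ell]$, with $c_1>0$ independent of $\ell$. We choose $\ell=2C_1/c_1$. Then $\rho(x^\star)\leq1-C_1\bar y$ at $b+\ell$ and ever after, so that $r^\star\leq1$ on $[b+\ell,+\infty)$.

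On $[b,b+\ell]$ we need one more order. The restriction of $D_pv(x,\pi(x))$ to $\{q\;;\;\one\cdot q=0\}$ is invertible, because its eigenvalues are the numbers $\lambda-\rho(x)$, where $\lambda$ runs over the other eigenvalues of $A(x)$. So there is a $C^1$ map $\omega$ with
\[
\one\cdot\omega(x)=0,\qquad D_pv(x,\pi(x))\,\omega(x)=-D\pi(x)Q(x)\pi(x).
\]
Let $\tilde p=\pi(x^\star)+\bar y\,\omega(x^\star)\in\Sigma$. On $[(a+b)/2,b+\ell]$, the three vectors $\tilde p'$, $v(x^\star,\tilde p)$ and $\pi(x^\star)'$ are all equal to $-\bar y\,D\pi(x^\star)Q(x^\star)\pi(x^\star)+O(\bar y^2)$. As $b-a\geq c/\bar y$, Lemma \ref{lemmix}.2 gives $p^\star=\tilde p+O(\bar y^2)$ on $[b,b+\ell]$. On this interval, we obtain
\[
(p^\star)'=v(x^\star,p^\star)=\pi(x^\star)'+O(\bar y^2),\qquad (r^\star)'=\rho(x^\star)'+O(\bar y^2)<0 .
\]
Therefore $r^\star\leq1$ on $[b,+\infty)$. The function $|z^\star|$ reaches its maximum at $b$, and $\theta^\star$ is constant afterwards.

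\smallskip

\emph{The cost.} On $[a,b]$ one has $(x^\star)'=-\bar y\,Q(x^\star)\pi(x^\star)+O(\bar ye^{-c\tau}+\bar y^2)$, and $|x^\star(a)-x_0|\leq C\bar y$. Let $\zeta_b=\bar y(b-a)\leq C$. By Gronwall's Lemma, $\chi$ is defined on $[0,\zeta_b]$ and $x^\star(\tau)=\chi(\bar y(\tau-a))+O(\bar y)$ on $[a,b]$. Hence $\rho(\chi(\zeta_b))=1+O(\bar y)$. As $\rho\circ\chi$ decreases at a rate at least $c$ while $\chi$ is in ${\cal B}$, the number $\zeta_h$ exists and $\zeta_h=\zeta_b+O(\bar y)$. Finally,
\[
{\cal L}(\bar y)=\int_a^b(r^\star-1)\,d\tau=\int_a^b\Big(\rho\big(\chi(\bar y(\tau-a))\big)-1+O(\bar y+e^{-c\tau})\Big)d\tau=\frac\Gamma{\bar y}+O(1).\qedhere
\]
\end{proof}

From now on, $u$ is any control with $\|u\|_1<+\infty$ and $P(u)\leq\bar y$. We compare it with the NSN strategy at equal activity times, first along the null arc. Put
\[
\xi:=x-x^\star,\qquad h(\tau):=\int_0^\tau(1-\theta)\,m^\star\,ds,\qquad q_0:=Q(x_0)\pi(x_0).
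\]
By \eqref{growth}, $h\leq C\bar y$ on $[0,a]$.

\begin{lem}\label{lemnull}
One has $\xi\geq-C\bar yh\one$ on $[0,2]$ and $\xi\geq ch\one$ on $[2,a]$. Moreover, with $H:=h(a)$,
\[
|\xi(a)-Hq_0|\leq\eta H,\qquad |p(a)-p^\star(a)|\leq CH .
\]
\end{lem}

\begin{proof}
We first show that, for a fixed constant $\gamma>0$,
\begin{equation}\label{hgrowth}
h(s)\leq Ce^{-\gamma(\tau-s)}h(\tau),\qquad 0\leq s\leq\tau\leq a .
\end{equation}
This is clear for $\tau\leq s+1$. Otherwise we use that $1-\theta$ is non decreasing. By \eqref{growth}, $h(s)\leq C(1-\theta(s))m^\star(s)$. On the other hand $h(\tau)\geq(1-\theta(s))\int_{\tau-1}^\tau m^\star\geq c(1-\theta(s))m^\star(\tau)$. Then \eqref{growth} gives \eqref{hgrowth}.

Let $E(\tau)=\int_0^\tau|\xi|$ and $Z(\tau)=\max_{s\leq\tau}e^{\gamma(\tau-s)}|\xi(s)|$, so that $E\leq Z/\gamma$. The variation of constants formula reads
\begin{equation}\label{duhamel}
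z(\tau)-z^\star(\tau)=\int_0^\tau\Phi^\star(\tau,s)\big(A(x)-A(x^\star)\big)z\,ds .
\end{equation}
On $[0,a]$ one has $|z^\star|=m^\star$, and $\|\Phi^\star(\tau,s)\|\leq Cm^\star(\tau)/m^\star(s)$ by Lemma \ref{lemmix}.1. Gronwall's Lemma gives $|z-z^\star|\leq(e^{CE}-1)m^\star$. As long as $E\leq1$, we thus have $|z-z^\star|\leq CEm^\star$. Since
\[
\xi'=(1-\theta)Q(x^\star)z^\star+\theta\big(Q(x^\star)z^\star-Q(x)z\big),
\]
it follows that
\begin{equation}\label{xi}
\Big|\xi(\tau)-\int_0^\tau Q(x^\star)p^\star\,dh\Big|\leq C\int_0^\tau m^\star(|\xi|+E)\,ds\leq C\bar yZ(\tau).
\end{equation}
We write \eqref{xi} at a time $s\leq\tau$, and use \eqref{hgrowth} and $Z(s)\leq e^{-\gamma(\tau-s)}Z(\tau)$. This yields $Z(\tau)\leq Ch(\tau)+C\bar yZ(\tau)$, hence $Z\leq Ch$. In particular $E\leq C\bar y<1$, and these estimates hold on the whole of $[0,a]$.

The bound on $p(a)-p^\star(a)$ and the bound on $[0,2]$ follow at once. As $1-\theta$ is non decreasing and $|r^\star|\leq C$, one has $h(2)-h(1)\geq ch(1)$. For $\tau\geq2$, Lemma \ref{lemmix}.1 then shows that the integral on the left of \eqref{xi} is at least $c(h(\tau)-h(1))\one\geq ch(\tau)\one$, which gives the bound on $[2,a]$. Finally, $|Q(x^\star)p^\star-q_0|\leq C(\bar y+e^{-c\tau})$ on $[0,a]$, and by \eqref{hgrowth}
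\[
\int_0^ae^{-c\tau}\,dh\leq h(a/2)+e^{-ca/2}H\leq\eta H .
\]
With \eqref{xi}, this gives the estimate of $\xi(a)$.
\end{proof}

The comparison along the singular arc is the central step.

\begin{lem}\label{lemsing}
One has $x\geq x^\star$ on $[a,b]$.
\end{lem}

\begin{proof}
Let $\sigma=\one\cdot(x_0-x)=|x_0-x|$ be the total consumption. One has $\sigma'=m\,g(x,p)$, where $g(x,p)=\one\cdot Q(x)p$ belongs to $[c,C]$ for $\tau\geq1$. By Lemma \ref{lemnull}, $\sigma(a)\leq\sigma^\star(a)$. Let $a_1\in[a,+\infty]$ be the time at which $\sigma$ reaches $\sigma^\star(a)$.

\smallskip

\emph{Before $a_1$.} For $a\leq\tau\leq\min(a_1,b)$, one has $|x-x_0|\leq\sigma^\star(a)\leq C\bar y$, and so $|Q(x)p-q_0|\leq\eta$ by \eqref{relaxed}. Put $H_1(\tau)=\int_a^\tau m\leq\bar y(\tau-a)$. Lemma \ref{lemnull} gives
\begin{equation}\label{window}
\big|x(\tau)-x^\star(a)-(H-H_1)q_0\big|\leq\eta(H+H_1).
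\end{equation}
The sum of the components of $x(\tau)-x^\star(a)$ is non negative, which forces $H_1\leq(1+\eta)H$. By \eqref{speed}, there is a constant $c_2>0$ such that $x^\star(a)-x^\star(\tau)\geq c_2H_1\one$ and $q_0\geq c_2\one$. Therefore
\[
x(\tau)-x^\star(\tau)\geq\big(c_2(H-H_1)-\eta H+c_2H_1\big)\one\geq0 .
\]
This proves the lemma if $a_1\geq b$. We assume now $a_1<b$, and put $D_0=a_1-a$. At $\tau=a_1$ the sum considered above is zero, so that $|H-H_1|\leq\eta H$ and $H\leq C\bar yD_0$. From \eqref{window}, \eqref{relaxed} and Lemma \ref{lemnull}, we get
\begin{equation}\label{entry}
|x(a_1)-x^\star(a)|\leq\eta\bar yD_0,\qquad |p(a_1)-p^\star(a)|\leq\eta D_0+CH\leq\eta D_0 .
\end{equation}

\smallskip

\emph{After $a_1$.} We match the two trajectories at equal total consumption. Define $T(s)$ by $\sigma(T(s))=\sigma^\star(s)$ for $s\in[a,s_1]$, where $s_1$ is the first point at which $s=b$ or $T(s)=b$. Then $T(a)=a_1$. The function $T$ is increasing and bi-Lipschitz, because $m$ has a positive lower bound on $[0,b]$ (whose value will not be used). Write $\tilde x$, $\tilde p$, $\tilde m$ for $x\circ T$, $p\circ T$, $m\circ T$, and put
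\[
\kappa=\frac{g(x^\star,p^\star)}{g(\tilde x,\tilde p)},\qquad \Delta=|\tilde x-x^\star|+|\tilde p-p^\star|,\qquad{\cal E}(s)=\int_a^s\Delta .
\]
One has $T'=\kappa\bar y/\tilde m$ and $|\kappa-1|\leq C\Delta$. We measure the delay of the competitor in two ways:
\[
D(s)=T(s)-s,\qquad W(s)=D_0+\int_a^s\kappa\Big(\frac{\bar y}{\tilde m}-1\Big).
\]
The constraint $\tilde m\leq\bar y$ says that $W$ is non decreasing. Since $T'-1=W'+\kappa-1$,
\begin{equation}\label{DW}
|T'-1|\leq W'+C\Delta,\qquad |D-W|\leq C{\cal E}.
\end{equation}
The size $\tilde m$ cancels in the equation of $\tilde x$, which is $\tilde x'=-\bar y\kappa\,Q(\tilde x)\tilde p$. Hence $|\tilde x'-(x^\star)'|\leq C\bar y\Delta$, and with \eqref{entry}
\begin{equation}\label{deltax}
|\tilde x-x^\star|\leq\eta\bar yW+C\bar y\,{\cal E}.
\end{equation}
The composition satisfies $\tilde p'=T'v(\tilde x,\tilde p)=v(x^\star,\tilde p)+f$, where by \eqref{relaxed} and \eqref{DW}
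\[
|f|\leq|T'-1|\,|v(\tilde x,\tilde p)|+C|\tilde x-x^\star|\leq\eta(W'+\Delta)+C|\tilde x-x^\star| .
\]
We apply Lemma \ref{lemmix}.2 along the NSN trajectory, and integrate the result over $[a,s]$. With \eqref{entry}, this gives
\[
\int_a^s|\tilde p-p^\star|\leq\eta W(s)+\eta\,{\cal E}(s)+C\int_a^s|\tilde x-x^\star| .
\]
We add $\int_a^s|\tilde x-x^\star|$ to both sides and absorb the term $\eta\,{\cal E}$. Then we insert \eqref{deltax}, and use that $W$ is non decreasing and $\bar y(b-a)\leq C$. We obtain
\[
{\cal E}(s)\leq\eta W(s)+C\bar y\int_a^s{\cal E}.
\]
By the same two facts, Gronwall's Lemma gives ${\cal E}\leq\eta W$. Now \eqref{DW} and \eqref{deltax} become
\[
D\geq W/2\geq0,\qquad |\tilde x-x^\star|\leq\eta\bar yD .
\]
In particular $T(s)\geq s$, so that $T$ maps $[a,s_1]$ onto $[a_1,b]$. With \eqref{speed}, we conclude that
\[
x(T(s))-x^\star(T(s))=\big(\tilde x(s)-x^\star(s)\big)+\big(x^\star(s)-x^\star(s+D(s))\big)\geq(c-\eta)\,\bar yD(s)\one\geq0 .\qedhere
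\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{mainprop}]
In view of Lemma \ref{lemshape}, it remains to show that a control with $P(u)\leq\bar y$ and $\|u\|_1\leq{\cal L}(\bar y)$ is equal to $u_{\bar y}$. By \eqref{duhamel},
\[
|z(b)|-|z^\star(b)|=\int_0^b\one^\top\Phi^\star(b,s)\big(A(x)-A(x^\star)\big)z\,ds .
\]
By Assumption \ref{ass3}.i, $A(x)-A(x^\star)=\sum_j\xi_jA_j$, where each $A_j(s)$ is a non negative matrix whose entries have their sum in $[c,C]$. By Lemmas \ref{lemnull} and \ref{lemsing}, the integrand is non negative on $[2,b]$, and positive at the points of this interval where $\xi\neq0$.

For $s\in[0,3]$, Lemma \ref{lemmix}.1 shows that all the entries of the row $\one^\top\Phi^\star(b,s)$ lie between $c$ and $C$ times $|z^\star(b)|/|y_0|$. Moreover $|z|\leq C|y_0|$ on $[0,2]$, and $z\geq c|y_0|\one$ on $[2,3]$. By Lemma \ref{lemnull}, the integral over $[0,3]$ is thus at least $(c-C\bar y)\,h(2)\,|z^\star(b)|$. Note that $h(2)=0$ means $\theta=1$ on $[0,2)$, and then $\xi=0$ on $[0,2]$. Altogether $|z(b)|\geq|z^\star(b)|$, with equality only if $x=x^\star$ on $[0,b]$.

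Lemmas \ref{lemtime} and \ref{lemshape} now give
\[
e^{-{\cal L}(\bar y)}\leq e^{-\|u\|_1}\leq\theta(b)\leq\frac{\bar y}{|z(b)|}\leq\frac{\bar y}{|z^\star(b)|}=e^{-{\cal L}(\bar y)} .
\]
All these inequalities are equalities. Hence $x=x^\star$ and $z=z^\star$ on $[0,b]$. From $x'=-\theta Q(x)z$ we deduce $\theta=\theta^\star$ almost everywhere on $[0,b]$, and both functions equal $e^{-{\cal L}(\bar y)}$ afterwards. Therefore $u=u_{\bar y}$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Corollary \ref{maincoro}]
Let $\varepsilon$ and $C$ be given by Proposition \ref{mainprop}. Take $K_0=\Gamma/\varepsilon+2C$ and $c_0=\Gamma\varepsilon/2$. The interval $[\,|y_0|/\varepsilon,\varepsilon]$ is then non empty, and ${\cal L}(\varepsilon)\leq K\leq{\cal L}(|y_0|/\varepsilon)$. On this interval $b$ is bounded by some number $\bar b$, so that ${\cal L}(\bar y)=-\log\theta^\star(\bar b)$ is continuous in $\bar y$. We choose $\bar y$ with ${\cal L}(\bar y)=K$. By Proposition \ref{mainprop}, $u_{\bar y}$ is the only admissible control with $P(u)\leq\bar y$. It is thus the unique optimal control, and $V(K)=N(K)=\bar y$. The estimate of $V(K)$ follows from $|K-\Gamma/\bar y|\leq C$.
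\end{proof}

\begin{rem}
For the SIR model $A(x)=Q(x)=\beta x$, formula \eqref{Gamma} gives $\Gamma=x_0-(1+\log(\beta x_0))/\beta$. This is the limit of the uncontrolled peak as $y_0\to0$, in agreement with the value $V(K)=V(0)/(1+K)$ found in \cite{MR22}.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The case of multi-group dynamics}
\label{secmulti}

We now turn to the dynamics
\begin{equation}\label{multi}
\left\{\begin{array}{lll}
\dot x_i & = & -(1-u)\,\mu_i(x_i)\,(By)_i\\
\dot y_i & = & (1-u)\,\mu_i(x_i)\,(By)_i-y_i
\end{array}\right.\qquad i=1,\dots,n,
\end{equation}
where $x_0$ is positive, $B$ is a non negative matrix, and the $\mu_i$ are $C^2$ on $\Rset_+$ with $\mu_i(0)=0$ and $\mu_i'>0$. The multi-group SIR model is the case $\mu_i(x_i)=x_i$. The weight $w_i$ may represent the need for hospital care in group $i$. Assumption \ref{ass1} holds, because $|x|+|y|$ has derivative $-|y|$. We denote by $X_i(\cdot)$ the decreasing solution of $X_i'=-\mu_i(X_i)$ with $X_i(0)=x_{0,i}$.

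\begin{example}[Connected networks]\label{exnet}
Let $B$ be irreducible and $w=\one$, and assume that the reproduction number $\rho(x_0)$ is larger than one. Here $A(x)=Q(x)=\diag(\mu_i(x_i))B$, and Assumptions \ref{ass3}.i--iii are clear. For $|y_0|\leq1$ one has $\int_0^{+\infty}|y|\,dt\leq|x_0|+1$, so that
\[
0<X_i\big(\|B\|(|x_0|+1)\big)\leq x_i(t)\leq x_{0,i}.
\]
This is Assumption \ref{ass3}.iv, and Proposition \ref{mainprop} and Corollary \ref{maincoro} apply. No symmetry of $B$ is required, and the initial infectives may be distributed among the groups in any way.
\end{example}

\begin{example}[Proportionate mixing]
Let $B_{ij}=\alpha_i\beta_j$ with $\alpha,\beta\geq0$ and $\beta\cdot y_0>0$. We use the classical reduction to a single exposure variable (see e.g.\ \cite{DI}). Put $Y_1=\beta\cdot y$ and $Y_2=w\cdot y$, and define $\varrho$ by $\dot\varrho=-(1-u)Y_1$, $\varrho(0)=0$. Then $x_i=X_i(-\alpha_i\varrho)$, and the functions $c_i(\varrho)=\alpha_i\,\mu_i(X_i(-\alpha_i\varrho))$ are non decreasing. The variables $(\varrho,Y_1,Y_2)$ solve a system of the form \eqref{sys} with the one resource $\varrho$, where $\phi=Y_1$ and
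\[
G_1=\sum_i\beta_ic_i(\varrho)-1,\qquad G_2=\sum_iw_ic_i(\varrho)-\frac{Y_2}{Y_1}.
\]
Assumptions \ref{ass2} are fulfilled. By Proposition \ref{propone}, the NSN strategy is optimal for every budget, whatever the susceptibilities $\alpha_i$, the infectivities $\beta_i$ and the weights $w_i$.
\end{example}

\begin{example}[Configuration networks]
A related model describes an SIR epidemic on a large random graph, whose degree distribution has generating function $f$ and a finite positive mean. When the control scales the transmission rate $\beta$ of an edge, the equations of Volz \cite{Volz} and Miller \cite{Miller} are
\[
\begin{array}{l}
\dot x=-(1-u)\beta y_1,\\[1mm]
\dot y_1=(1-u)\beta y_1\Big(\dfrac{f''(x)}{f'(1)}-1\Big)-y_1,\qquad
\dot y_2=(1-u)\beta y_1f'(x)-y_2 .
\end{array}
\]
Here $x\in(0,1)$ is the probability that an edge has not transmitted, $y_1$ is the probability that in addition it comes from an infective, and $y_2$ is the prevalence. The meaningful region $y_1\leq x-f'(x)/f'(1)$ is invariant, and Assumption \ref{ass1} holds for initial conditions in it with $y_1,y_2>0$. One has $\phi=\beta y_1$ and
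\[
G_1=\frac{f''(x)}{f'(1)}-1-\frac1\beta,\qquad G_2=f'(x)-\frac{y_2}{\beta y_1}.
\]
As $f'$ and $f''$ are non decreasing, Assumptions \ref{ass2} hold. The NSN strategy minimizes the peak of $y_2$, for every budget and every such degree distribution.
\end{example}

One may ask whether the restriction on the budget in Example \ref{exnet} comes from the method only. The last result shows that it does not.

\begin{prop}\label{propworst}
Let $w=\one$ and $K>0$.
\begin{enumerate}
\item For any dynamics \eqref{multi}, one has $V(K)\geq e^{-K}V(0)$, and thus $N(K)\leq e^KV(K)$.
\item For any $R<e^K$, there are a multi-group SIR model with a positive matrix $B$, and a point $x_0$ with $\rho(x_0)>1$, such that $N(K)\geq R\,V(K)$ for all sufficiently small non zero $y_0\geq0$.
\end{enumerate}
\end{prop}

For $R$ close to $e^K$, the NSN strategy thus leaves the peak almost unchanged. The proof shows that, on the same network, one complete lockdown of length $K$ divides the peak by almost $e^K$, which is the most that an admissible control can do.

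\begin{proof}
1. Let $u$ be admissible and $U(\tau)=\int_0^\tau\theta z$. Then $x_i=X_i((BU)_i)$. One has $y(t)+\int_0^ty\,dt=y_0+x_0-x(t)$ and $\int_0^{t(\tau)}y\,dt\geq U(\tau)$. Therefore
\[
U_i'\leq y_{0,i}+x_{0,i}-X_i((BU)_i)-U_i,
\]
with equality for the null control, which we mark by a superscript $0$. The right-hand side is non decreasing in $U_j$ for $j\neq i$. By Kamke's comparison theorem \cite{Smith}, a subsolution of such a system lies below the solution with the same initial value. Hence $U\leq U^0$ and $x\geq x^0$. The linear equation $z'=(\diag(\mu_i(x_i))B-I)z$ then gives $z\geq z^0=y^0$, and so $\theta z\geq e^{-K}y^0$. We conclude with \eqref{VN}.

\medskip

2. We build a network in which a slow, low wave immunizes a large group before an explosive exposure reaches it. A lockdown applied early leaves this wave intact, whereas a later one weakens it.

It is convenient to write the model, with groups indexed from $0$, as
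\begin{equation}\label{scaled}
\dot s_i=-(1-u)\,\nu_is_i\,(MY)_i,\qquad\dot Y_i=(1-u)\,s_i\,(MY)_i-Y_i,\qquad s_i(0)=1,
\end{equation}
with output $\sum_i\omega_iY_i$. When all the $\nu_i$, $\omega_i$ and $M_{ij}$ are positive, the change of variables $x_i=\omega_is_i/\nu_i$, $y_i=\omega_iY_i$, $B_{ij}=\nu_iM_{ij}/\omega_j$ gives a multi-group SIR model with positive matrix and output $|y|$. Its reproduction number is the Perron eigenvalue of $M$. We first allow some coefficients to vanish. Fix $\delta\in(0,1/10)$, and put $\Lambda=e^K$ and $t_0=\delta/(e\Lambda)$.

\smallskip

\emph{Step 1: a limit network.} We prescribe $Y_0(t)=e^{-t}$, that is $z_0(\tau)=e^{-\tau}$, and take $Y_i(0)=0$ for $i\geq1$. We call \emph{link} a group with $\nu_i=0$ that is infected by a single other group. In the variables $(\tau,z)$, a chain of $j$ links multiplies its input by a positive constant of our choice and convolves it with $g_j(\tau)=\tau^{j-1}e^{-\tau}/(j-1)!$. Note that $\int_0^{+\infty} g_j=1$, and $\sup g_j\to0$ as $j\to+\infty$. The network is made of the following groups.
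\begin{itemize}
\item A link infected by group $0$, with weight $1$, such that $Y_i=\theta\Lambda\tau e^{1-\tau}$. We call it the \emph{bump}.
\item A \emph{relay} with $\nu_i=1$, infected by group $0$ with coefficient $\lambda$, and followed by a chain of $j-1$ links. The fraction of the relay that has been infected is $J(\tau)=1-\exp(-\lambda\int_0^\tau\theta(\sigma)e^{-\sigma}d\sigma)$.
\item A second chain, of $l$ links, that starts from group $0$.
\item A \emph{main group} of size $S$ (that is $\nu_i=1/S$), with weight $1$, infected by the ends of the two chains.
\end{itemize}
All the other weights and entries of $M$ are zero, so that the infection graph has no cycle. We choose the coefficients of the chains so that the main group satisfies $-s'/s=h_1+h_2$, with
\[
h_1(\tau)=\beta\int_0^\tau\frac{\theta(\tau)}{\theta(\sigma)}\,g_j(\tau-\sigma)\,dJ(\sigma),\qquad h_2(\tau)=\theta(\tau)\Big(\frac{\tau}{\tau_1+1/2}\Big)^le^{-\tau}.
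\]
For admissible controls one has $1/\Lambda\leq\theta\leq1$. We fix the parameters in the following order.
\begin{enumerate}[label=(\alph*)]
\item $\beta$ is so large that $S:=\delta e^{\beta-1}\geq1$ and $\delta e^{\beta\delta-5}\geq2\Lambda^2$.
\item $j$ is so large that $S\beta\sup g_j\leq\delta$. Then $Sh_1\leq\delta$ for every admissible control.
\item $\lambda$ is so large that $\beta(1-J(t_0))<1$ for every admissible control.
\item $\tau_1\geq1$ is so large that $\int_0^{\tau_1}h_1\geq\beta-1$ when $\theta\equiv1/\Lambda$. This is possible by (c).
\item $l$ is so large that $S\int_0^{\tau_1}h_2\leq\delta$ and $\int_{\tau_1}^{\tau_1+1}h_2\geq\log2$ for every admissible control.
\end{enumerate}
We claim the following three properties.
\begin{enumerate}[label=(\Alph*)]
\item Without control, the output is at most $3\delta$ on $[0,t_0]$.
\item The control equal to $1$ on $[0,K]$ and to $0$ afterwards has a peak at most $1+3\delta$.
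\item Every admissible control that vanishes on $[0,t_0]$ has a peak at least $(1-\delta)\Lambda$.
\end{enumerate}
By (b), the infections due to $h_1$ contribute at most $\delta$ to the prevalence of the main group at any time. By (e), so do the infections due to $h_2$ before $\tau_1$. The bump is at most $\delta$ on $[0,t_0]$, and (A) follows. For the control in (B), $\theta\equiv1/\Lambda$, so that the bump is at most $1$. By (d), at most $Se^{1-\beta}=\delta$ susceptibles are left in the main group at $\tau_1$. This proves (B).

For (C), if $\theta(1)\geq1-\delta$ the bump is at least $(1-\delta)\Lambda$ at $\tau=1$. Otherwise $\theta=1$ on $[0,t_0)$ and $\theta\leq1-\delta$ on $[1,+\infty)$. We split the double integral $\int h_1$ into the regions $\{\tau\leq1\}$, $\{\tau>1,\sigma<t_0\}$ and $\{\tau>1,\sigma\geq t_0\}$. By (b) and (c),
\[
\int_0^{+\infty}h_1\leq1+(1-\delta)\beta+1 .
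\]
With (e), at least $Se^{-(1-\delta)\beta-3}=\delta e^{\beta\delta-4}$ susceptibles are left in the main group at $\tau_1$, and at least half of them are infected before $\tau_1+1$. This takes a real time at most $1+K$. The prevalence thus reaches $\delta e^{\beta\delta-5}/(2\Lambda)\geq\Lambda$, by (a). This proves (C).

\smallskip

\emph{Step 2: a positive network with a small seed.} Let $\iota>0$ be small. Group $0$ now obeys \eqref{scaled} too, with $\nu_0=1$ and $M_{00}=1/\iota$. We give the value $\iota$ to all the $\nu_i$, $\omega_i$ and $M_{ik}$ that were zero or not defined, and we take any non zero $Y(0)\geq0$ with $|Y(0)|\leq\iota$. The reproduction number is at least $1/\iota$. Below, $o(1)$ refers to $\iota\to0$, and is uniform in $Y(0)$ and in the control.

The matrix $\hat M=(M_{ik})_{i,k\geq1}$ tends to a nilpotent one, so that $\|e^{(\hat M-I)t}\|\leq Ce^{-t/2}$ with $C$ independent of small $\iota$. For any control, the vector $\hat Y=(Y_i)_{i\geq1}$ therefore satisfies
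\begin{equation}\label{major}
|\hat Y(t)|\leq C\iota\,e^{-t/2}+C\int_0^te^{-(t-t')/2}\,Y_0(t')\,dt' ,
\end{equation}
and the same bound holds in the limit network.

Consider the null control. One has $Y_0>0$ for $t>0$, and $\frac{d}{dt}(s_0+Y_0)=-Y_0$, so that $Y_0\to0$. As $\dot Y_0\geq(s_0/\iota-1)Y_0$, this implies $s_0(+\infty)\leq\iota$. Then
\[
-\log s_0(+\infty)\geq\frac1\iota\int_0^{+\infty}Y_0\,dt\geq\frac{1-\iota}{\iota}>2\log\frac1\iota .
\]
Hence $s_0$ takes the value $\iota^2$ at some time $t_\iota$, and $\int_0^{t_\iota}Y_0\,dt\leq2\iota\log(1/\iota)=o(1)$. By \eqref{major}, the maximum and the integral of $|\hat Y|$ on $[0,t_\iota]$ are $o(1)$. It follows that the output is $o(1)$ on $[0,t_\iota]$, that $s_i(t_\iota)=1+o(1)$ for $i\geq1$, and that $Y_0(t_\iota)=1+o(1)$.

We now apply any control after $t_\iota$. Only $\iota^2$ susceptibles are left in group $0$, so that $Y_0(t_\iota+t)=e^{-t}+o(1)$ uniformly in $t\geq0$. The output at time $t_\iota+t$ then differs by $o(1)$ from the output of the limit network at time $t$ under the shifted control, uniformly in $t\geq0$. This follows from Gronwall's Lemma on bounded intervals, and from \eqref{major} for large $t$.

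Fix $\iota$ such that these errors are less than $\delta$. By (B), $V(K)\leq1+4\delta$. By (C), every admissible control that vanishes on $[0,t_\iota+t_0]$ has a peak at least $(1-2\delta)\Lambda$. This applies to the null control, and point 1 gives $N(K)\geq V(K)\geq1-2\delta$. By (A), the uncontrolled output stays below $4\delta<N(K)$ on $[0,t_\iota+t_0]$. So $u_{N(K)}$ vanishes on this interval, and
\[
\frac{N(K)}{V(K)}\geq\frac{1-2\delta}{1+4\delta}\,e^K .
\]
It remains to take $\delta$ small enough.
\end{proof}

\begin{rem}
The networks of Proposition \ref{propworst} have many groups, of very unequal sizes, and are not meant to be realistic. They show that $K_0$ in Corollary \ref{maincoro} cannot be chosen independently of the network. We have not computed numerical values of $\varepsilon$ and $K_0$. Let us also stress that Lemma \ref{lemtime} relies on the single control and the common removal rate. Our results do not cover targeted controls, unequal removal rates or latent stages.
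\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
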